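# Selecting Fixed Points with Nonexpansive Maps: The Exact Number of Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging a nonexpansive map with a contraction produces a trajectory that converges to a fixed point selected by a variational inequality. If both maps are merely nonexpansive, the limit points still solve that inequality. We determine what it takes to restore convergence.

Consider hierarchies of $m$ nonexpansive maps on a compact convex subset of $R^n$ with nonempty interior, and methods that compute each iterate from finitely many evaluations. If the iterates depend continuously on the maps, the least number of iterated limits that always yields a solution is $\min\{m,n\}$. If they may depend discontinuously on exact evaluations, and $n\ge2$, it is $\min\{m,n-1\}$. For two maps, convergence of a single sequence therefore cannot be guaranteed by any continuous method when $n\ge2$, or by any method when $n\ge3$. The lower bounds hold for randomized methods and for linear objectives over the minimizers of a $C^\infty$ convex function.

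**Key Words:** Hierarchical Fixed Point Problems, Averaging Trajectories, Lower Bounds, Iterated Limits.

## 1 Introduction

A fixed point problem often has many solutions, and an application may call for one that meets further criteria. Let $K\subseteq R^n$ be compact and convex, with nonempty interior. For a map $g:K\to K$ and a compact set $C\subseteq K$, write

$$V(g,C)=\{x\in C:\ (x-g(x))^t(y-x)\ge0\ \text{ for all } y\in C\}.$$

Given nonexpansive maps $g_1,\dots,g_m:K\to K$, we study the problem

$$\text{Find } x^*\in S_m,\quad\text{where } S_0=K \text{ and } S_j=V(g_j,S_{j-1}).\tag{1}$$

Here $S_1$ is the fixed point set $FP(T)$ of $T=g_1$, and each later map narrows the choice.

Epelman, Magnanti and Perakis [7] treated $m=2$ by averaging $T$ with $g=g_2$. Their framework includes the outside average $\lambda g+(1-\lambda)T$ and the inside average $T(\lambda g+(1-\lambda)I)$. By their Theorem 2, the fixed points $x_\lambda$ of these maps converge to a point of $S_2$ as $\lambda\to0$ if $g$ is a contraction. For nonexpansive $g$, the theorem places only the limit points in $S_2$.

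*Could a better averaging map, or a different algorithm altogether, close this gap?* Two successive limits suffice, since we can first approximate $g$ by a contraction. We therefore count the successive limits that problem (1) requires, and obtain the following values.

| Guarantee | Iterates continuous in the maps | Arbitrary use of exact values, $n\ge2$ |
|---|---|---|
| Convergence to a point of $S_m$ | $\min\{m,n\}$ | $\min\{m,n-1\}$ |
| All limit points in $S_m$, $m\ge2$ | $\min\{m-1,n\}$ | $\min\{m-1,n-1\}$ |

For $n\ge3$, the theorem of [7] is thus best possible in two respects. No single sequence can be guaranteed to converge to a solution for two maps, and none can be guaranteed even to approach the solution set for three.

Moudafi [11] developed the contractive case in Hilbert space. Moudafi and Maingé [12] and Xu [17] studied the nonexpansive case using an auxiliary contraction. For convex bilevel optimization, Solodov [16] gave an iteration whose distance to the solution set tends to zero. Convergence of a whole sequence or trajectory is known under additional growth or summability conditions; see Cabot [4], Maingé and Moudafi [10], and Attouch and Czarnecki [1]. Our results show that, for $n\ge3$, every method needs some additional condition.

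The closest negative results that we know concern particular methods or rates. Bolte and Pauwels [3] and Cominetti, Roshchina and Williamson [6] constructed convex problems on which specific paths fail to converge. Neumann [14] ruled out computable rates for fixed point iterations, and Zhang, Chen, Xu and Zhang [18] proved finite-time hardness for convex bilevel problems. These results leave room for some method that converges with no rate.

Counting iterated limits is the idea behind the solvability complexity index [2, 8]. Its connection with Baire classes appears in work of Neumann and Pauly [15] and Colbrook [5]. The new ingredients here are geometric. We show that minimizing one more coordinate can raise the Borel complexity of a family of convex sets by one class, and that a step of (1) can force such an increase only by lowering the dimension.

**Preliminaries:**

We write $\Pr_C$ for the Euclidean projection onto $C$.

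**Proposition 1:** *If $C\subseteq K$ is nonempty, compact and convex, and $g$ is nonexpansive, then $V(g,C)$ is nonempty, compact and convex. It is a single point if $g$ is a contraction.*

Indeed, $V(g,C)$ is the fixed point set of $\Pr_C\circ g$ on $C$; see [7, Proposition 2].

In a metrizable space, $\Sigma_1$ denotes the open sets, $\Pi_r$ the complements of $\Sigma_r$ sets, and $\Sigma_{r+1}$ the countable unions of $\Pi_r$ sets. A real function has *class* $0$ if it is continuous, and class $h+1$ if it is a pointwise limit of functions of class $h$. Let $\Omega=\{0,1\}^{\mathbb N}$. The following facts are classical.

**Proposition 2:** ([9, 22.1, 22.3, 22.16, 24.3, 24.10])

*I) $\Sigma_r$ is closed under countable unions and finite intersections, and $\Sigma_r\cup\Pi_r\subseteq\Sigma_{r+1}$. The $\Sigma_r$ sets of a subspace are the traces of $\Sigma_r$ sets.*

*II) A real function has class $h$ if and only if the preimage of every open set is in $\Sigma_{h+1}$.*

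*III) Some $\Sigma_r$ set $U\subseteq\Omega\times\Omega$ has every $\Sigma_r$ subset of $\Omega$ among its sections $\{\omega:(\alpha,\omega)\in U\}$.*

*IV) For $r\ge2$, any two $\Sigma_r$ sets have respective $\Sigma_r$ subsets that are disjoint and have the same union.*

A family $C(y)$ of compact subsets of a compact metric space has **rank** $r$ if $\{y:C(y)\subseteq O\}\in\Sigma_r$ for every open set $O$. Rank one means upper semicontinuity. We apply the same term to a family of points, viewed as singletons.

## 2 Nested Averaging Trajectories

### 2.1 Methods with Several Limits

Let $\mathcal P$ be the set of problems $P=(g_1,\dots,g_m)$. It is compact in the uniform metric. An *algorithm* may use a random seed and must satisfy the following condition.

**A1** It chooses points $q\in K$ one at a time and receives the exact values $g_1(q),\dots,g_m(q)$. After finitely many queries it returns a point of $K$. Each decision is a measurable function of the seed and the earlier answers.

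We call the algorithm *stable* if it also satisfies

**A2** For each seed, the returned point is a continuous function of $P$.

A *method of depth* $h\ge1$ is a family of algorithms with a common seed, indexed by $k=(k_1,\dots,k_h)\in\mathbb N^h$. It is stable if all its algorithms are. From the outputs $x_k$ we form the outer sequence

$$y_{k_h}=\lim_{k_{h-1}\to\infty}\cdots\lim_{k_1\to\infty}x_k.\tag{2}$$

When $h=1$, this is just the sequence of outputs. The method *approaches* $S_m$ if every limit in (2) exists, for all values of the remaining indices, and every limit point of the outer sequence lies in $S_m$. It *converges* if, in addition, the outer sequence has a limit.

**Theorem 1:** *Let $d=n$ for stable methods, and let $d=\max\{n-1,1\}$ for methods subject only to A1.*

*I) The least depth of a method that converges on every problem is $\min\{m,d\}$.*

*II) For $m\ge2$, the least depth of a method that approaches $S_m$ on every problem is $\min\{m-1,d\}$. This is also the least depth for convergence on every problem in which $g_m$ is a contraction.*

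*Deterministic methods attain these depths. For every method of smaller depth and every $\epsilon>0$, the corresponding guarantee holds with probability at most $\epsilon$ on some problem of the stated type.*

Theorem 2 below gives the upper bounds in terms of $m$. Section 3 gives the lower bounds, and Section 4 gives the upper bounds in terms of $d$.

### 2.2 Examples of Methods

**A Averaging with preassigned stepsizes.** The iterations of [7] that use inside or outside averaging, convex combinations of these, or a preassigned number of repeated steps are stable methods of depth one.

**B Adaptive procedures.** Finite line searches, restarts, cutting planes and random sampling give methods of depth one. They need not be stable.

**C Nested averaging.** Fix $u\in K$, put $\lambda_j=1/k_j$, and define

$$G_{m+1}\equiv u,\qquad G_j=\lambda_jG_{j+1}+(1-\lambda_j)g_j\quad(j=m,\dots,1).$$

The map $G_j$ is a contraction with constant $1-\lambda_j\cdots\lambda_m$. Apply $G_1$ to $u$ a preassigned number of times, chosen so that the result $x_k$ is within $1/k_1$ of the fixed point of $G_1$. This is a stable method of depth $m$.

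The analysis of method **C** is the familiar regularization argument; compare [7, Theorem 2].

**Lemma 1:** *Let $C$ and $g$ be as in Proposition 1. Suppose that continuous maps $H_i:K\to K$ converge uniformly to $H$, and that $\lambda_i\in(0,1]$ tends to zero. If $z_i\in V(\lambda_iH_i+(1-\lambda_i)g,C)$, then every limit point of $\{z_i\}$ lies in $V(H,V(g,C))$.*

**Proof:** Passing to the limit in the inequality defining $z_i$ places every limit point in $V(g,C)$. For $y\in V(g,C)$, monotonicity of $I-g$ gives

$$(z_i-g(z_i))^t(y-z_i)\le(y-g(y))^t(y-z_i)\le0.$$

The inequality defining $z_i$ therefore implies $(z_i-H_i(z_i))^t(y-z_i)\ge0$. Passing to the limit again proves the claim. $\square$

**Theorem 2:** *Method **C** converges to $\Pr_{S_m}(u)$. For $m\ge2$, setting $k_m=k_{m-1}$ gives a method of depth $m-1$ that approaches $S_m$.*

**Proof:** Let $z_j$ be the unique point of $V(G_j,S_{j-1})$. Then $z_1$ is the fixed point of $G_1$, and $z_{m+1}=\Pr_{S_m}(u)$. By Lemma 1, $z_j\to z_{j+1}$ as $k_j\to\infty$ with the later indices fixed. This proves the first assertion.

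If $k_m=k_{m-1}\to\infty$, then $G_m\to g_m$ uniformly. Lemma 1 then places all limit points of $z_{m-1}$ in $S_m$. $\square$

## 3 Lower Bounds on the Number of Limits

### 3.1 A General Construction

Our first lemma represents a family of convex sets as the bottom faces of a family of lower rank.

Call a closed ball *rational* if its center and radius are rational. Every nonempty compact convex set is the intersection of the rational balls containing it in their interiors. To see this, strictly separate an outside point by a hyperplane and approximate the halfspace by a large ball.

**Lemma 2:** *Let $r\ge1$, and let $C_\omega\subseteq[0,1]^\nu$, $\omega\in\Omega$, be a family of nonempty compact convex sets of rank $r+1$. There is a family of nonempty compact convex sets $C'_\omega\subseteq[0,1]^{\nu+1}$ of rank $r$ such that the points of $C'_\omega$ with least first coordinate form a set $\{c_\omega\}\times C_\omega$.*

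**Proof:** For each rational ball $B$ meeting the cube, write $\{\omega:C_\omega\subseteq\operatorname{int}B\}$ as a countable union of $\Pi_r$ sets. List all the resulting pairs as $(B_i,E_i)$, $i\ge1$. Then

$$C_\omega=\bigcap\{B_i:\omega\in E_i\}.\tag{3}$$

The convex function $\rho_i(y)=\operatorname{dist}(y,B_i)/\sqrt\nu$ takes values in $[0,1]$ on the cube. For $\alpha\subseteq\mathbb N$, define

$$\varphi_\alpha(y)=\sum_{i\in\alpha}2^{-i}+\sum_{i\notin\alpha}2^{-i}\rho_i(y),\qquad D_\alpha=\{(s,y)\in[0,1]^{\nu+1}:s\ge\varphi_\alpha(y)\}.$$

Put $\alpha(\omega)=\{i:\omega\notin E_i\}$ and $C'_\omega=D_{\alpha(\omega)}$. By (3), the second sum in $\varphi_{\alpha(\omega)}$ vanishes exactly on $C_\omega$. Thus $C'_\omega$ has the required bottom face.

The set $D_\alpha$ shrinks as $\alpha$ grows, and it is the intersection over $N$ of the sets $D_{\alpha\cap[1,N]}$. By compactness, $C'_\omega$ lies in an open set $O$ exactly when $D_\beta\subseteq O$ for some finite $\beta\subseteq\alpha(\omega)$. Hence

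$$\{\omega:C'_\omega\subseteq O\}=\bigcup_{\beta\text{ finite},\ D_\beta\subseteq O}\ \bigcap_{i\in\beta}(\Omega\setminus E_i)\ \in\Sigma_r.\qquad\square$$

We next realize a family of rank one as a family of fixed point sets. Neumann [14] proved a realization theorem of this kind for computable nonexpansive maps. We also need an exact evaluation outside the fixed point set to reveal only finitely much about the parameter, as with the resisting oracles of Nemirovsky and Yudin [13].

**Lemma 3:** *Let $C_\zeta\subseteq K$, $\zeta\in\Omega$, be a family of nonempty compact convex sets of rank one. There are nonnegative $C^\infty$ functions $f_\zeta$ and $f_{i,\zeta}$, $i\ge1$, on a neighborhood of $K$, all with Hessians between $0$ and $I$, with the following properties.*

*a) The zero set of $f_\zeta$ is $C_\zeta$, and its Hessian is positive definite on $K\setminus C_\zeta$.*

*b) The gradient $\nabla f_\zeta$ depends continuously on $\zeta$, uniformly on $K$.*

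*c) The functions $f_{i,\zeta}$ form a countable set.*

*d) If $q\in K\setminus C_\zeta$, then on some neighborhood of $q$ we have $f_{\zeta'}=f_{i,\zeta}=f_\zeta$ for all $\zeta'$ sufficiently near $\zeta$ and all sufficiently large $i$.*

**Proof:** Every open subset of $\Omega$ is a countable union of sets that are both open and closed. We therefore have a representation (3) in which every $E_i$ is open and closed.

Fix an open ball $W\supseteq K$. If $B_i$ has center $c_i$ and radius $r_i$, let $\ell_i$ be a positive multiple of $\|x-c_i\|^2-r_i^2$ satisfying $\ell_i\le1/i$ on $W$. Put $\chi(s)=0$ for $s\le0$ and $\chi(s)=\int_0^se^{-1/v}\,dv$ for $s>0$. This function is smooth and convex, with $0<\chi'(s)<1$ for $s>0$. Define

$$f_{0,\zeta}=0,\qquad f_{i,\zeta}=f_{i-1,\zeta}+\eta_i\,\mathbf 1_{E_i}(\zeta)\,\chi(\ell_i-f_{i-1,\zeta}).\tag{4}$$

For each $i$, the map $\zeta\mapsto f_{i,\zeta}$ is locally constant and takes finitely many values, which gives c). We can therefore choose $\eta_i\in(0,1/2]$ successively so that the increment in (4), and its derivatives through order $i+1$, have norm at most $2^{-i}$ on $W$ for every $\zeta$. The limit $f_\zeta$ is smooth and satisfies b), and all the Hessians have norm at most one.

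By (4), $f_{i,\zeta}(x)=0$ exactly when $f_{i-1,\zeta}(x)=0$ and either $\zeta\notin E_i$ or $x\in B_i$. Thus the zero set of $f_\zeta$ is $C_\zeta$.

When $\zeta\in E_i$, put $w=\nabla(\ell_i-f_{i-1,\zeta})$. Then

$$\nabla^2f_{i,\zeta}=(1-\eta_i\chi')\nabla^2f_{i-1,\zeta}+\eta_i\chi'\nabla^2\ell_i+\eta_i\chi''ww^t.$$

By induction, this matrix is positive semidefinite everywhere and positive definite wherever $f_{i,\zeta}>0$.

Finally, let $q\in K\setminus C_\zeta$. For some $i$ we have $f_{i,\zeta}>1/i$ on a neighborhood of $q$. All later increments vanish there, both for $\zeta$ and for every $\zeta'$ with $f_{i,\zeta'}=f_{i,\zeta}$. This proves d) and completes the proof of a). $\square$

**The hard problems.** After a translation and a change of scale, assume that $K\supseteq[-1,2]^n$. Let $2\le p\le n$, and let $I_\omega\subseteq[0,1]$ be a family of nonempty closed intervals of rank $p$.

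Applying Lemma 2 a total of $p-1$ times gives a family $C_\omega\subseteq[0,1]^p\times\{0\}\subseteq R^n$ of rank one. For a continuous map $\theta:\Omega\to[0,1]^n$, the translates $C_\omega+\theta(\xi)$ also have rank one. Apply Lemma 3 to these translates, identifying $\Omega\times\Omega$ with $\Omega$. Define the problem $P(\omega,\xi)$ by

$$g_1=T=\Pr\nolimits_K(I-\nabla f_{\omega,\xi}),\qquad g_{j+1}(x)=\Pr\nolimits_K(x-e_j)\quad(1\le j<p),$$

where $e_j$ is the $j$th unit vector. If $m>p$, take the remaining maps to be a fixed constant.

All these maps are nonexpansive, and only $T$ depends on the parameters. We have $S_1=C_\omega+\theta(\xi)$, and $x-g_{j+1}(x)=e_j$ on this set. The hierarchy therefore minimizes the first $p-1$ coordinates in turn, so that

$$\{e_p^t(x-\theta(\xi)):x\in S_p\}=I_\omega.\tag{5}$$

**Example:** We show that the inside and outside trajectories of [7] can both diverge in the plane.

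Take $n=m=p=2$, $\theta=0$ and $g=g_2$. For $b=0,1$, let $A_b\subseteq\Omega$ consist of the sequences eventually equal to $b$. Both sets are countable and dense. Put $I_\omega=\{b\}$ on $A_b$, and $I_\omega=[0,1]$ elsewhere. This family has rank two.

For $0<\lambda<1$, each of the two averaging maps has exactly one fixed point $x_\lambda$. Indeed, Lemma 3a) gives $\|T(z)-T(z')\|<\|z-z'\|$ whenever $z\ne z'$ and $z\notin FP(T)$. At a fixed point $x$ of either averaging map, the argument of $T$ lies outside $FP(T)$. Otherwise $x$ would be fixed by both $T$ and $g$, whereas $g(x)=x-e_1$ on $FP(T)$. Uniqueness follows, and compactness then makes $x_\lambda$ continuous in $\omega$.

For $\omega\in A_b$, equation (5) and [7, Theorem 2, part I] give $e_2^tx_\lambda\to b$. Consequently, for each trajectory, each $b$ and each $N$, the set

$$\{\omega:\ |e_2^tx_\lambda-b|<1/N\ \text{ for some }0<\lambda<1/N\}$$

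is open and dense. By Baire's theorem, some $\omega$ belongs to all of these sets. For that problem, both trajectories have limit points with second coordinate $0$ and with second coordinate $1$.

### 3.2 Arbitrary Methods

To defeat randomized methods of any depth below $p$, we need a richer family of intervals. Consider the closed intervals in the middle-thirds construction of the Cantor set. The root is $[0,1]$, and each interval $J$ has two disjoint children. Let $|J|$ denote the generation of $J$, with the root in generation zero.

**Lemma 4:** *For $p\ge2$, there is a family of nonempty closed intervals $I_\omega$ of rank $p$ with the following property. Given a $\Sigma_p$ set $V_J\subseteq\Omega$ for every $J$, there are a point $\omega$ and a finite or infinite path descending from the root such that*

*a) $I_\omega$ is the intersection of the intervals on the path;*

*b) $\omega\in V_J$ for every $J$ on the path other than the root;*

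*c) if the path ends at $J$, then $\omega\notin V_{J'}$ for both children $J'$ of $J$.*

**Proof:** Identify $\Omega$ with a countable product of copies of itself, writing $\omega=(\omega_J)_J$. With $U$ as in Proposition 2 III) for $r=p$, put $U_J=\{\omega:(\omega_J,\omega)\in U\}$. For each pair of siblings, use Proposition 2 IV) to replace their sets $U_J$ by disjoint $\Sigma_p$ subsets $U_J^*$ with the same union.

Starting at the root, move to a child $J$ whenever $\omega\in U_J^*$, and define $I_\omega$ by a). The set of $\omega$ whose path visits a given interval is in $\Sigma_p$. Moreover, $I_\omega$ lies in an open set exactly when some visited interval does. The family therefore has rank $p$.

Given the sets $V_J$, choose each $\omega_J$ so that the corresponding section of $U$ is $V_J$. For the resulting $\omega$, we have $\omega\in U_J$ if and only if $\omega\in V_J$. This gives b) and c). $\square$

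For stable methods we take $\theta=0$. For other methods, let $\xi$ be a sequence of fair coin tosses independent of the seed, and let $\theta(\xi)$ distribute these tosses among the binary expansions of $n$ coordinates. Then $\theta$ is continuous and uniformly distributed on $[0,1]^n$. The next lemma shows that one spare dimension can replace condition A2.

**Lemma 5:** *Suppose $p<n$ and $\omega_l\to\omega$. For any algorithm satisfying A1, almost surely its output on $P(\omega_l,\xi)$ equals its output on $P(\omega,\xi)$ for all large $l$.*

**Proof:** Fix the seed. Replacing $f_{\omega,\xi}$ by one of the functions in Lemma 3c) gives another admissible problem. Let $Q$ be the set of all points queried on these countably many problems. It is countable and does not depend on $\xi$.

Since $p<n$, the set $C_\omega$ has Lebesgue measure zero. Hence, for almost every $\xi$, the set $Q$ misses $C_\omega+\theta(\xi)$. Fix such a $\xi$.

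Every query made on $P(\omega,\xi)$ belongs to $Q$. Indeed, if the queries so far belong to $Q$, then by Lemma 3d) their answers agree with those for a single function $f_{i,(\omega,\xi)}$. The next query therefore also belongs to $Q$.

The run thus consists of finitely many queries outside the fixed point set. By Lemma 3d), their answers are unchanged when $\omega$ is replaced by $\omega_l$ with $l$ large. Fubini's theorem completes the proof. $\square$

**Theorem 3:** *Let $2\le p\le\min\{m,d\}$, and construct the hard problems from the intervals of Lemma 4. For every method of depth $h<p$ and every $\epsilon>0$, there is a problem $P(\omega,\xi)$ on which the probability that all $h$ limits exist and yield a point of $S_p$ is at most $\epsilon$.*

**Proof:** Probabilities in this proof refer to both the seed and $\xi$. Consider the random array

$$a(\omega)=\big(e_p^t(x_k-\theta(\xi))\big)_{k\in\mathbb N^h}.$$

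It lies in the compact metrizable space $X=[-M,M]^{\mathbb N^h}$ for a fixed $M$. By A2 or Lemma 5, $\omega_l\to\omega$ implies $a(\omega_l)\to a(\omega)$ almost surely. Hence $\mathbb E\,\psi(a(\omega))$ is continuous in $\omega$ whenever $\psi:X\to[0,1]$ is continuous. By bounded convergence, it has class $h$ whenever $\psi$ does, since we may truncate all approximating functions to $[0,1]$.

Let $X_j$ be the set of arrays whose first $j$ limits exist, with $X_0=X$. On $X_{j-1}$, the $(j-1)$-fold limits have class $j-1$. The Cauchy criterion for the next limit describes a countable intersection of countable unions of relative $\Pi_j$ sets. By induction, $X_j\in\Pi_{j+2}$.

For each Cantor interval $J$, let $N_J$ consist of the arrays that either lie outside $X_{h-1}$ or have an outer sequence $\{b_i\}$ satisfying

$$\operatorname{dist}(b_i,J)\ge1/N\quad\text{for some }N\text{ and all }i\ge N.\tag{6}$$

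Each $b_i$ has class $h-1$ on $X_{h-1}$, so (6) defines a relative $\Sigma_{h+1}$ set. The complement of $X_{h-1}$ is also in $\Sigma_{h+1}$. Therefore $N_J\in\Sigma_{h+1}$.

It follows that $N_J$ is an increasing union of $\Pi_h$ sets, whose indicators have class $h$. Consequently,

$$\pi_J(\omega)=\mathbb P\{a(\omega)\in N_J\}$$

is a countable supremum of functions of class $h$, and

$$V_J=\{\omega:\pi_J(\omega)>|J|\,\epsilon/2\}\in\Sigma_{h+1}\subseteq\Sigma_p.$$

Apply Lemma 4 to these sets. Since $\pi_J\le1$, the path ends at some interval $J=I_\omega$, and $\pi_J(\omega)\ge|J|\epsilon/2$. Each child $J'$ satisfies $N_J\subseteq N_{J'}$ and $\pi_{J'}(\omega)\le(|J|+1)\epsilon/2$. Thus

$$\mathbb P\{a(\omega)\in N_{J'}\setminus N_J\}\le\epsilon/2.\tag{7}$$

Suppose that all the limits exist and yield a point of $S_p$. By (5), the sequence $\{b_i\}$ converges to a point of $J$, so $a(\omega)\notin N_J$. This point lies outside at least one of the two disjoint closed children $J'$, so $a(\omega)\in N_{J'}$ for that child. By (7), the event has probability at most $\epsilon$. The same bound therefore holds for some fixed $\xi$. $\square$

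Taking $p=\min\{m,d\}$ gives the lower bound in Theorem 1 I). For part II), take $p=\min\{m-1,d\}$. The last map is then constant, so $S_m$ is a single point of $S_p$, and approaching it is the same as converging to it. When $p=1$ there is nothing to prove.

**Remark:** The lower bound for methods subject only to A1 survives if a query also returns all derivatives of $f_{\omega,\xi}$, or a proximal point $z=(I+c(I-T))^{-1}(q)$ with $c>0$. If $q\notin FP(T)$, then $z\notin FP(T)$, and $z$ is unchanged by any change of $T$ that preserves $T(z)$. The proof of Lemma 5 therefore applies as written.

## 4 Upper Bounds; an Approach through Dimension

Nested averaging spends one limit on each map. *Can we do better when there are more maps than dimensions?* We show that a step of (1) costs nothing unless it lowers the dimension of the solution set.

Let $\mathcal K$ be the space of compact subsets of $K$ with the Hausdorff metric, the empty set being isolated. It is compact, and its topology is generated by the conditions $C\subseteq O$ and $C\cap O\ne\emptyset$ for open $O$.

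**Lemma 6:** *Suppose the sets $C(y)\in\mathcal K$ have rank $r$.*

*I) Regarded as points of $\mathcal K$, they have rank $r+1$.*

*II) Let $Z$ and $Z'$ be compact metric spaces, and let the points $z(y)\in Z$ have rank $r$. Suppose that $\Phi$ assigns a subset of $Z'$ to each element of $\mathcal K\times Z$, has closed graph, and is increasing in its first argument. Then $\Phi(C(y),z(y))$ has rank $r$.*

**Proof:** I) Write an open set $O$ as a countable union of compact sets $Q_i$. Each condition $C(y)\cap Q_i\ne\emptyset$ is $\Pi_r$, so the condition $C(y)\cap O\ne\emptyset$ is $\Sigma_{r+1}$. Every open subset of $\mathcal K$ is a countable union of finite intersections of generating conditions.

II) Fix countable bases of $K$ and $Z$. If $\Phi(C,z)$ lies in an open set $O$, the closed graph and compactness give the same inclusion near $(C,z)$. We can therefore find a finite union $W\supseteq C$ of basic open sets, and a basic open set $W'\ni z$, such that $\Phi(\overline W,z')\subseteq O$ for all $z'\in W'$.

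Since $\Phi$ is increasing, the condition $\Phi(C(y),z(y))\subseteq O$ is the union, over all such pairs, of the conditions "$C(y)\subseteq W$ and $z(y)\in W'$". This is a countable union of $\Sigma_r$ sets. $\square$

The correspondence $(g,C)\mapsto V(g,C)$ has closed graph. Applying part II) with $z=(P,S_{j-1})$ shows that $S_j$ has rank $r$ whenever $S_{j-1}$ has rank $r$ as a point of $\mathcal K$. In particular, by part I),

$$S_{j-1}\text{ has rank }r\quad\Longrightarrow\quad S_j\text{ has rank }r+1.\tag{8}$$

Append the constant map $g_{m+1}\equiv u$ to the hierarchy. Then $S_{m+1}$ consists of the single point $s(P)=\Pr_{S_m}(u)$.

**Lemma 7:** *Let $Y\subseteq\mathcal P$ carry a metrizable topology at least as fine as the uniform one. If $S_j$ has rank $r$ on $Y$ and dimension at most $\nu$ throughout $Y$, then $s$ has rank $r+\nu$ on $Y$.*

**Proof:** We use induction on $\nu$. If $\nu=0$, then $S_j=\{s\}$.

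Let $\nu\ge1$. For $l\ge j$ and $i\ge1$, let $Y_{l,i}$ be the set of problems in $Y$ for which $S_l$ contains a $\nu$-dimensional ball of radius $1/i$. We first prove that

$$Y_{l,i}\in\Pi_r,\qquad\text{and } S_l\text{ has rank }r\text{ on }Y_{l,i}.\tag{9}$$

Let $\Phi_i(C)$ be the set of $\nu$-dimensional linear subspaces $L$ such that $C$ contains a translate of the closed ball of radius $1/i$ in $L$. This correspondence into the Grassmannian is increasing and has closed graph. By Lemma 6, $\Phi_i(S_j)$ has rank $r$, so the set $Y_{j,i}$ on which it is nonempty is in $\Pi_r$. On that set its only element is the subspace $L$ parallel to $S_j$, which therefore has rank $r$.

On $Y_{j,i}$, define

$$R_l=\{x\in S_j:\ x-g_b(x)\perp L\ \text{ for }j<b\le l\}.$$

This family has rank $r$ by Lemma 6. The definition of the hierarchy gives $R_l\subseteq S_l$.

Equality holds if $\dim S_l=\nu$. In that case, a relative interior point $x$ of $S_l$ is relatively interior to each $S_{b-1}$ with $j<b\le l$. Its variational inequality then forces $x-g_b(x)\perp L$. Thus the closed set $R_l$ contains the relative interior of $S_l$, and hence all of $S_l$.

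It follows that $Y_{l,i}$ is the part of $Y_{j,i}$ where $\Phi_i(R_l)\ne\emptyset$, and that $S_l=R_l$ there. This proves (9). By (8), $S_l$ has rank $r+1$ on $Y_{l-1,i}$ for every $l>j$.

Suppose $\nu=1$. Considering the first $l\ge j$ for which $S_l$ is a point shows that, for open $O$,

$$\{s\in O\}=\{S_j\subseteq O\}\ \cup\bigcup_{l>j,\ i\ge1}\big(Y_{l-1,i}\cap\{S_l\subseteq O\}\big)\ \in\Sigma_{r+1}.$$

Suppose $\nu\ge2$. The space $Y$ is covered by the countably many sets

$$Y\setminus\bigcup_{i'}Y_{j,i'}\qquad\text{and}\qquad Y_{l-1,i}\setminus\bigcup_{i'}Y_{l,i'}\quad(l>j,\ i\ge1).$$

Each is in $\Pi_{r+1}\subseteq\Sigma_{r+\nu}$. On each, the relevant family $S_j$ or $S_l$ has rank $r+1$ and dimension at most $\nu-1$. By induction, $s$ has rank $r+\nu$ on every set of this cover, and therefore on $Y$. $\square$

**Theorem 4:** *For every $m$, some deterministic stable method of depth $n$ converges to $s(P)$ on every problem.*

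**Proof:** Lemma 7, with $j=0$, $r=1$ and $\nu=n$, shows that $s$ has rank $n+1$. By Proposition 2 II), $s$ is an $n$-fold iterated limit of continuous maps $\Psi_k:\mathcal P\to R^n$.

The coordinates of the values $g_j(q)$ separate the points of the compact space $\mathcal P$. By the Stone–Weierstrass theorem, a polynomial map in finitely many of these coordinates approximates $\Psi_k$ uniformly within $1/k_1$. Projecting its value onto $K$ gives a stable algorithm, and the iterated limit of these algorithms is $s$. $\square$

### 4.1 Using Exact Evaluations

An exact evaluation decides whether a given point is fixed. This saves one limit.

**Theorem 5:** *For $n\ge2$ and every $m$, some deterministic method of depth $n-1$ satisfying A1 converges to $s(P)$ on every problem.*

**Proof:** Let $q_1,q_2,\dots$ be dense in $K$. Refine the topology of $\mathcal P$ by making each condition $g_j(q_i)=q_i$ both open and closed. The resulting space embeds in $\mathcal P\times\Omega$ and is therefore metrizable.

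Put $Y_l=\{P:\dim S_l=n\}$, so that $Y_0=\mathcal P$ and $Y_{m+1}=\emptyset$. The convex set $\bigcap_{j\le l}FP(g_j)$ is contained in $S_l$, and equals it on $Y_l$, as in Lemma 7. Thus $P\in Y_l$ exactly when $g_1,\dots,g_l$ have $n+1$ affinely independent common fixed points among the $q_i$. In particular, $Y_l$ is open.

On $Y_l$, the condition $S_l\subseteq O$ is open for every open $O$, since common fixed points have closed graph. The condition $S_l\cap O\ne\emptyset$ is also open, since it holds exactly when some $q_i\in O$ is a common fixed point. Hence $S_l$ is continuous as a point of $\mathcal K$, and $S_{l+1}$ has rank one on $Y_l$.

On $Y_l\setminus Y_{l+1}$, the set $S_{l+1}$ has dimension at most $n-1$. Lemma 7 therefore gives $s$ rank $n$ there. These pieces cover $\mathcal P$ and belong to $\Sigma_2\subseteq\Sigma_n$. So $s$ has rank $n$, and is an $(n-1)$-fold iterated limit of maps $\Psi_k$ that are continuous in the refined topology.

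It remains to approximate $\Psi_k$ by an algorithm. At stage $N$, query $q_1,\dots,q_N$. Record which equalities $g_j(q_i)=q_i$ hold, together with all values rounded to $N$ binary places. Stop when $\Psi_k$ varies by at most $1/k_1$ over the problems with this record, and return the projection onto $K$ of one of its values there.

Since the maps are nonexpansive, the problems sharing the record of $P$ eventually lie in any given neighborhood of $P$. The algorithm therefore stops. Its decisions are measurable because there are only countably many records. $\square$

Theorems 2, 4 and 5 supply all the upper bounds in Theorem 1, since a method that approaches a single point converges to it. This completes the proof of that theorem.

Theorems 4 and 5 are existence results, and we make no claim about the efficiency of their methods. It would be interesting to attain depth $n$ with an explicit averaging scheme. When $m\le n$, nested averaging already has the least depth possible for a stable method.

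## References

[1] H. Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. *Journal of Differential Equations*, 248:1315–1344, 2010.

[2] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna and M. Seidel. Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280.

[3] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

[4] A. Cabot. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM Journal on Optimization*, 15:555–572, 2005.

[5] M.J. Colbrook. On the computation of geometric features of spectra of linear operators on Hilbert spaces. *Foundations of Computational Mathematics*, 24:723–804, 2024.

[6] R. Cominetti, V. Roshchina and A. Williamson. A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections. *Optimization*, 68:3–12, 2019.

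[7] M. Epelman, T.L. Magnanti and G. Perakis. Finding fixed points by averaging with well-behaved maps. Working Paper OR 322-97, Operations Research Center, MIT, 1997.

[8] A.C. Hansen. On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. *Journal of the American Mathematical Society*, 24:81–124, 2011.

[9] A.S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[10] P.-E. Maingé and A. Moudafi. Strong convergence of an iterative method for hierarchical fixed-point problems. *Pacific Journal of Optimization*, 3:529–538, 2007.

[11] A. Moudafi. Viscosity approximation methods for fixed-points problems. *Journal of Mathematical Analysis and Applications*, 241:46–55, 2000.

[12] A. Moudafi and P.-E. Maingé. Towards viscosity approximations of hierarchical fixed-point problems. *Fixed Point Theory and Applications*, Article 95453, 2006.

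[13] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] E. Neumann. Computational problems in metric fixed point theory and their Weihrauch degrees. *Logical Methods in Computer Science*, 11(4), 2015.

[15] E. Neumann and A. Pauly. A topological view on algebraic computation models. *Journal of Complexity*, 44:1–22, 2018.

[16] M. Solodov. An explicit descent method for bilevel convex optimization. *Journal of Convex Analysis*, 14:227–237, 2007.

[17] H.-K. Xu. Viscosity method for hierarchical fixed point approach to variational inequalities. *Taiwanese Journal of Mathematics*, 14:463–478, 2010.

[18] H. Zhang, L. Chen, J. Xu and J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. *Advances in Neural Information Processing Systems*, 37, 2024.
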